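# Maximum shortest path interdiction by upgrading edges on trees with several roots: the size of the cost curve

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Guan and Pardalos solved the maximum shortest path interdiction problem by upgrading edges on a rooted tree with $n$ vertices under weighted $l_1$ norm. Their algorithm follows the minimum cost, as a function of the required length, through its $O(n)$ linear pieces. We ask how many pieces this curve can have when the tree has $k$ roots. For every fixed $k$, the worst case is $\Theta(n^{\lfloor\log_2k\rfloor+1})$. More generally, the worst-case exponent for the subdivisions of any fixed tree is a Strahler-type number of that tree. When $k$ is unrestricted, the worst case is $2^{\frac12\log_2^2(n/\log_2n)+O(\log n)}$. Finally, for fixed $k$, we solve the problem for a single budget in $O(n\log^{k+2}n)$ expected time without following the curve.

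**Keywords** Network interdiction · Upgrading edges · Several roots · Weighted $l_1$ norm · Parametric minimum cost flow · Strahler number

## 1 Introduction

In shortest path interdiction by upgrading edges, an attacker spends a budget on lengthening edges so that the shortest route becomes as long as possible. Fulkerson and Harding [5] related the problem with linear costs to parametric minimum cost flow. Hambrusch and Tu [7] studied its mirror image on trees with unit costs. Zhang, Guan and Pardalos [13] considered the root–leaf paths of a tree, and gave an $O(n^2)$ primal dual algorithm under weighted $l_1$ norm. Later work treats other norms and the upgrading of nodes, again with one root; see [14] and the review in [15].

The algorithm of [13] raises the shortest length continuously and keeps the upgrade scheme optimal. Each iteration stays on one linear piece of the cost curve, no upgrade is ever withdrawn, and $O(n)$ iterations suffice. One motivation in [13] is an attack on fire trucks travelling from their station. A region usually has more than one station, and then trucks from all of them must be delayed. We therefore ask: *how long is the cost curve of a tree with $k$ roots?*

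The problem is defined as follows. Let $T=(V,E)$ be an undirected tree with $n$ vertices. Its leaves, called *terminals*, are divided into a set $S$ of $k\ge1$ *roots* and a nonempty set $Y$ of *targets*. An edge $e$ has a length $w(e)\ge0$, an upper bound $u(e)\ge w(e)$ and a cost $c(e)>0$. Put $d=u-w$, and let $P_{s,t}$ be the path from $s$ to $t$. For an upgrade scheme $r$, let
$$R(r)=\min_{s\in S,\,t\in Y}(w+r)(P_{s,t}).$$
The two mathematical models are
$$(\mathbf{MSPIT}^k)\qquad \max\Big\{R(r):\ \sum_{e\in E}c(e)r(e)\le M,\ 0\le r\le d\Big\},$$
$$(\mathbf{MCSPIT}^k)\qquad C(L)=\min\Big\{\sum_{e\in E}c(e)r(e):\ R(r)\ge L,\ 0\le r\le d\Big\}.$$
A root at an inner vertex is represented by a pendant edge with $w=u=0$, so $k=1$ is the setting of [13]. Assume that $L_{max}=R(d)>0$. The *cost curve* $C$ is convex and piecewise linear on $[0,L_{max}]$. We denote its number of pieces by $N$. All logarithms have base 2.

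By the duality in [5], $C$ is conjugate to the minimum cost of a flow from $S$ to $Y$, viewed as a function of the flow value. Here a flow $f$ on $e$ costs $w(e)|f|+d(e)\max\{|f|-c(e),0\}$. Thus $N$ also counts, up to one, the distinct path lengths met by the successive shortest path algorithm.

For $k=1$, merging the targets gives a two-terminal series-parallel network, to which the results of Bein et al. [1] and Booth and Tarjan [2] apply. Two roots already produce a Wheatstone bridge. On general networks the curve can have exponentially many pieces, as shown by Zadeh [12]; see also Disser and Skutella [4]. We know of no earlier bounds in terms of the number of roots of a tree. Table 1 compares these results with ours.

**Table 1** Previous results and the results of this paper

| Network | Worst-case number of pieces | Reference |
|---|---|---|
| Tree with one root; series-parallel network | linear | [13]; [1] |
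| General network | exponential | [12], [4] |
| Tree with $k$ roots, $k$ fixed | $\Theta(n^{\lfloor\log k\rfloor+1})$ | Theorem 14 |
| Subdivisions of a fixed tree $H$ | $\Theta(n^{\sigma(H)})$, with $\sigma$ from Definition 2 | Theorem 14 |
| Tree with any number of roots | $2^{\frac12\log^2(n/\log n)+O(\log n)}$ | Theorem 14 |

So any method that visits the pieces one by one needs, in the worst case, quadratically many iterations with two roots and cubically many with four. In contrast, we solve $(\mathbf{MSPIT}^k)$ for fixed $k$ with $O(n\log^{k+2}n)$ expected arithmetic operations and comparisons.

Some of our ideas have precedents. The halving recursion resembles Gusfield's $n^{O(\log n)}$ bound for parametric shortest paths [6], which Carstensen [3] showed to be tight. Joining two gadgets that advance out of step appears in [4]. Composing sawtooth functions to multiply the number of pieces is familiar from neural networks [11].

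The paper proceeds as follows. Section 2 defines the order of a tree and introduces potentials. Section 3 proves the upper bounds, and Sect. 4 constructs matching instances. Section 5 gives the algorithm, and Sect. 6 concludes.

## 2 Some definitions and properties

In this section, we first define the number that governs $N$, and then rewrite the problem in terms of vertex potentials.

### 2.1 The order of a tree

**Definition 1** The two components of $T-e$ are the *branches* at $e$. The *top* of a branch is its end of $e$. For an edge $e'$ of a branch $A$, let $A_{e'}$ be the branch at $e'$ that does not contain the top of $A$. If $e'$ is incident with that top, then $A_{e'}$ is a *child* of $A$.

The next definition is a two-coloured version of the Strahler number [10].

**Definition 2** A branch has *order* 0 if its terminals are all roots or all targets. Otherwise, let $j$ be the largest order of a child. The branch has order $j+1$ if $j=0$ or if at least two children have order $j$, and it has order $j$ in the remaining case. Define
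$$\sigma(T)=1+\max_{e\in E}\ \min\{\operatorname{ord}(A):A\text{ is a branch at }e\}.$$

Subdividing edges does not change $\sigma$. A caterpillar has $\sigma\le2$, whatever its number of roots.

**Lemma 3** $\sigma(T)\le\lfloor\log k\rfloor+1$.

*Proof* By induction, a branch of order $j\ge1$ contains at least $2^{j-1}$ roots. If $\sigma=\sigma(T)\ge2$, some edge therefore has at least $2^{\sigma-2}$ roots on each side. Hence $k\ge2^{\sigma-1}$. □

### 2.2 Potentials

Orient the edges arbitrarily. For $\pi\in\mathbb R^V$ and $e=(v,v')$, write $\Delta_e=\pi_{v'}-\pi_v$. Let
$$g_e(x)=\begin{cases}c(e)\max\{|x|-w(e),0\},&|x|\le u(e),\\+\infty,&\text{otherwise.}\end{cases}$$
The numbers $\pm w(e),\pm u(e)$ are the *kinks* of $g_e$. They bound at most three open *segments*, whose slopes belong to $\{0,\pm c(e)\}$.

**Lemma 4** $C(L)=\min\{\sum_e g_e(\Delta_e):\ \pi=0\text{ on }S,\ \pi=L\text{ on }Y\}$.

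*Proof* A potential of finite cost gives the feasible scheme $r(e)=\max\{|\Delta_e|-w(e),0\}$, which has the same cost. Conversely, given a feasible $r$, let $\pi_v$ be the minimum of $L$ and the distance from $S$ to $v$ under $w+r$. Then $|\Delta_e|\le w(e)+r(e)$, so $g_e(\Delta_e)\le c(e)r(e)$. □

We need a slightly larger class of problems.

**Definition 5** A *potential problem* $\mathcal P$ consists of a subtree of $T$ and a nonempty set of terminals, each of degree at most one in the subtree. A terminal $v$ is either a root with $\pi_v=a(v)$ or a target with $\pi_v=a(v)+L$, where $a(v)$ is a constant. Every other vertex is *free* and has a *load* $b(v)$. The value of the problem is
$$\Phi_{\mathcal P}(L)=\min_\pi\Big(\sum_e g_e(\Delta_e)+\sum_{v\text{ free}}b(v)\pi_v\Big).$$

By linear programming duality, a feasible $\pi$ is optimal if and only if some flow $f$ satisfies
$$f_e\in\partial g_e(\Delta_e)\ \text{ for all }e,\qquad b(v)+\sum_{e\text{ into }v}f_e-\sum_{e\text{ out of }v}f_e=0\ \text{ for all free }v.\tag{1}$$
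Such a flow satisfies (1) with every optimal potential.

Let $\Lambda$ be the rational span of the costs, and fix $\varepsilon>0$ outside the countable set $\Lambda$. A problem is *generic* if all its loads lie in $\{\varepsilon,2\varepsilon,\dots\}+\Lambda$. In that case, the total load of a nonempty set of free vertices is not in $\Lambda$.

The *state* of an edge $e$ is the kink or segment containing $\Delta_e$. The edge is *rigid* if its state is a kink.

**Lemma 6** *Let a generic problem be feasible for all $L$ in a compact interval $I$. Its optimal potential $\pi(L)$ is unique, and every vertex is joined to a terminal by rigid edges. Each $\pi_v(L)$ is continuous and piecewise linear on $I$, with slopes in $\{0,1\}$.*

*Proof* Take an optimal potential. Suppose that a component $K$ of the spanning subgraph of rigid edges contains no terminal. The edges leaving $K$ are not rigid, so their flows lie in $\Lambda$. Summing (1) over $K$ puts the total load of $K$ in $\Lambda$, a contradiction.

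Thus $\pi_v$ is the potential of a terminal plus a signed sum of kinks. So $(L,\pi_v)$ lies on one of finitely many lines of slope 0 or 1. For each $L$, the set of optimal potentials is therefore finite. It is also convex, so it is a single point.

The value of the linear program is continuous on $I$, and the potentials are bounded. A limit of optimal potentials is therefore optimal, and uniqueness gives continuity. A continuous function whose graph lies on finitely many lines is piecewise linear. □

An interior point of $I$ is an *event* of $e$ if the state of $e$ under $\pi(L)$ is not constant on any neighbourhood of that point. On an interval without events, Lemma 6 shows that $\pi(L)$ is affine, and hence so is $\Phi_{\mathcal P}(L)$.

## 3 Upper bounds on the number of pieces

In this section, we first bound the events of an edge using only one of its two sides. We then bound the complexity of a branch, and combine the two estimates.

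Throughout the section $I=[0,L_{max}]$, and a subtree inherits its terminals from $T$, with $a(v)=0$. All these problems are feasible on $I$. For a branch $A$, let $p(A)$ be the largest number of linear pieces of the optimal potential of its top, over all generic loads on $A$.

**Lemma 7** *Let $(\kappa,\kappa')$ be a segment of $g_e$ with slope $\gamma$, and let $D$ be convex. Suppose that $D(x)+g_e(x)$ and $D(x)+\gamma x$ have unique minimizers $z$ and $z'$, respectively. If $z'\le\kappa$, then $z\le\kappa$. If $z'\ge\kappa'$, then $z\ge\kappa'$. Otherwise $z=z'$.*

*Proof* Let $z''$ be the point of $[\kappa,\kappa']$ nearest to $z'$. It minimizes $g_e(x)-\gamma x$. Thus $D+g_e$ is a sum of two convex functions minimized at $z'$ and $z''$. Its unique minimizer lies between these two points. □

**Lemma 8** *Consider a generic problem on a subtree. Suppose that deleting an edge $e$ leaves two components that both contain terminals, and that one of them is a branch $A$ of $T$ at $e$. Then $e$ has at most $6p(A)$ events.*

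*Proof* Fix a segment $(\kappa,\kappa')$ of $g_e$ with slope $\gamma$, and replace $g_e(\Delta_e)$ by $\gamma\Delta_e$. The problem separates into two generic problems, one on each component. Let $x(L)$ and $y(L)$ be the resulting optimal potentials of the tail and head of $e$.

Apply Lemma 7, where $D$ is the least cost of all terms other than $g_e$ for a given $\Delta_e$. In the original problem we obtain
$$\Delta_e(L)>\kappa\iff y(L)-x(L)>\kappa,\qquad \Delta_e(L)<\kappa'\iff y(L)-x(L)<\kappa'.$$

One of $x,y$ has at most $p(A)$ pieces. On each of them its slope is constantly 0 or constantly 1, while the other function has all its slopes in $[0,1]$. Hence $y-x$ is monotone on each of these closed pieces. Each of the two conditions therefore switches at most $p(A)$ times on $I$. There are at most three segments, and their six conditions determine the state of $e$. □

**Lemma 9** *Let $Q$ be a path in a branch $A$ from its top to a terminal. Then*
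$$p(A)\le1+6\sum_{e\in E(A)\setminus Q}p(A_e).\tag{2}$$

*Proof* Fix generic loads on $A$. By Lemma 8, the edges outside $Q$ have at most $6\sum p(A_e)$ events in total. Let $J$ be an open interval containing none of them. It suffices to show that the potential of the top is affine on $J$.

Write $Q=v_0v_1\cdots v_m$, where $v_0$ is the top. Let $K_i$ consist of $v_i$ and the vertices joined to it by rigid edges outside $Q$. These sets are constant on $J$. Let $i$ be the least index for which $K_i$ contains a terminal. It exists because $v_m$ is a terminal, and $\pi_{v_i}$ is affine on $J$.

For $l<i$, sum (1) over $K_0\cup\dots\cup K_l$. Apart from $v_lv_{l+1}$, every edge leaving this set stays in a fixed segment, and so carries a fixed flow in $\Lambda$. Hence the flow on $v_lv_{l+1}$ is constant on $J$ and lies outside $\Lambda$. Such a number is not a slope, so it is a subgradient of the edge function at exactly one point. Thus $\pi_{v_{l+1}}-\pi_{v_l}$ is constant on $J$ for all $l<i$, and $\pi_{v_0}$ is affine. □

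Define
$$\Psi(x)=\sum_{h\ge0}\frac{(6x)^h}{h!\,2^{h(h-1)/2}},\qquad\text{so that}\qquad\Psi(x)=1+6\int_0^x\Psi(t/2)\,dt.$$

**Theorem 10** *Every instance satisfies $N\le(6n)^{\sigma(T)}$ and $N\le\Psi(n-1)$.*

*Proof* Put the load $\varepsilon$ on every free vertex of $T$, and let $\Phi_\varepsilon$ be the value function. By Lemma 8, its number of pieces is at most
$$1+6\sum_{e\in E}\min\{p(A):A\text{ is a branch at }e\}.\tag{3}$$
As $\varepsilon\to0$ outside $\Lambda$, the function $\Phi_\varepsilon$ converges uniformly to $C$. A bound on its number of pieces that is independent of $\varepsilon$ passes to $C$, by taking a subsequence along which the breakpoints converge. It remains to bound (3).

**The first bound.** We show that $p(A)\le(6n)^j$ for a branch of order $j$. If $j=0$, the lines in the proof of Lemma 6 are parallel, so $p(A)=1$.

If $j\ge1$, the edges $e$ of $A$ with $\operatorname{ord}(A_e)=j$ form a path starting at the top, possibly with no edges. Extend it to a path $Q$ ending at a terminal. All branches in (2) then have order less than $j$, so
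$$p(A)\le1+6(n-1)(6n)^{j-1}\le(6n)^j.$$
Every edge of $T$ has a branch of order at most $\sigma(T)-1$. The same calculation bounds (3) by $(6n)^{\sigma(T)}$.

**The second bound.** In a tree with $m$ vertices, let $\mu(e)$ be the number of vertices on the smaller side of $e$. The edges with $\mu(e)\ge s$, if there are any, form a subtree. It has at least two leaves, and at least $s-1$ other edges lie beyond each of them. So it has at most $m-2s+1$ edges. Consequently the $i$th largest value of $\mu(e)-1$ is at most $(m-1-i)/2$, and
$$1+6\sum_e\Psi(\mu(e)-1)\le1+6\sum_{i=1}^{m-1}\Psi\Big(\frac{m-1-i}2\Big)\le\Psi(m-1).\tag{4}$$
In a branch $A$, choose $Q$ by always entering a largest child. For $e\notin Q$, the branch $A_e$ is then the smaller side of $e$ in $A$. Induction with (2) and (4) gives $p(A)\le\Psi(|V(A)|-1)$. Applying (4) to $T$ now bounds (3) by $\Psi(n-1)$. □

**Remark 11** Under unit $l_1$ norm, $N\le n$ for every $k$. Indeed, by Lemma 6 each slope of $\Phi_\varepsilon$ is within $n\varepsilon$ of a signed sum of costs of distinct edges. The slopes of $C$ are therefore integers in $[0,n-1]$.

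## 4 Trees that attain the bounds

In this section, we first construct trees in which a potential oscillates about $L/2$. We then determine the worst cases and give an example.

### 4.1 The construction

Choose integers $q_1,\dots,q_h\ge2$. For $0\le j\le h$, put
$$\delta_j=\prod_{l>j}q_l,\qquad\eta_j=\prod_{l>j}(q_l+1),\qquad W_j(L)=\operatorname{dist}(L,2\delta_j\mathbb Z).$$
Then $W_0(L)=L$ on $[0,\delta_0]$. Since $\delta_j$ divides $\delta_{j-1}$, we also have $W_j=\operatorname{dist}(W_{j-1},2\delta_j\mathbb Z)$.

We define trees $B_j^-$ and $B_j^+$, each with a distinguished top. The tree $B_0^-$ is a single root, and $B_0^+$ is a single target.

For $j\ge1$, take one copy each of $B_{j-1}^-$ and $B_{j-1}^+$, with tops $v^-$ and $v^+$. Join them by a path of $q_j$ edges, oriented from $v^-$ to $v^+$. We call it a path of *level* $j$. Its edges have indices $i=1,\dots,q_j$ and data
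$$w=0,\qquad u=\delta_j,\qquad c=i\eta_j.$$
In $B_j^+$, the edges of odd index come first and those of even index follow. In $B_j^-$, the even group comes first. The new top is the vertex between the two groups.

**Lemma 12** *Let $0\le L\le\delta_0$. On $B_j^\pm$ there is a potential, equal to $0$ on the roots and $L$ on the targets, in which every edge of level $l$ and index $i$ has*
$$\Delta_e=\min\{\delta_l,\ \max\{0,\ W_{l-1}(L)-(i-1)\delta_l\}\}.\tag{5}$$
*The top has potential $(L\pm W_j(L))/2$. This potential is optimal whenever the top has a load $\varphi$ with $|\varphi|\le\eta_j$ and all other loads are zero.*

*Proof* For $j=0$, the top is a terminal with potential $0$ or $L$, and its load is irrelevant.

Let $j\ge1$, and use the inductive potentials on the two copies. Then $\pi_{v^+}-\pi_{v^-}=W_{j-1}\in[0,q_j\delta_j]$, which equals the sum of (5) over the new path. So the potential is well defined.

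Let $X$ and $X'$ be the sums of (5) over the odd and the even group. As a function of $W_{j-1}$, the difference $X-X'$ starts at 0 and has slopes $+1,-1,+1,\dots$ on successive intervals of length $\delta_j$. Hence $X-X'=W_j$, and the top has potential $(L\pm W_j)/2$.

It remains to find a flow satisfying (1). Choose $i\in\{1,\dots,q_j\}$ with $(i-1)\delta_j\le W_{j-1}\le i\delta_j$. On the new path:

- an edge of index less than $i$ has $\Delta_e=\delta_j$ and subdifferential $[c(e),\infty)$;
- an edge of index greater than $i$ has $\Delta_e=0$ and subdifferential $[-c(e),c(e)]$;
- the edge of index $i$ has the subgradient $i\eta_j$.

Thus the group containing $i$ admits the common flow $i\eta_j$. The other group admits any common flow in $[(i-1)\eta_j,(i+1)\eta_j]$, and we choose it to balance $\varphi$ at the top.

Both flows lie in $[0,(q_j+1)\eta_j]=[0,\eta_{j-1}]$. They act on the two copies as loads of absolute value at most $\eta_{j-1}$, so the induction hypothesis supplies the remaining flows. □

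**Lemma 13** *The tree $B_h^+$ has $2^{h-1}$ roots and $\sum_j2^{h-j}q_j$ edges. Its cost curve has exactly $q_1q_2\cdots q_h$ pieces.*

*Proof* There are $2^{h-j}$ paths of level $j$, which gives the two counts. A path of level 1 joins a root to a target and has total upper bound $\delta_0$. Together with Lemma 12, this gives $L_{max}=\delta_0$.

By (5), the slope of $C$ between consecutive integers is
$$\sum_{j=1}^h2^{h-j}m_j\eta_j,\qquad1\le|m_j|\le q_j.$$
Here $|m_j|$ is the index of the partially upgraded edge of level $j$, and the sign of $m_j$ is the slope of $W_{j-1}$.

At each integer in $(0,\delta_0)$, either the sign or the absolute value of $m_h$ changes. Let $j$ be the least index for which $m_j$ changes there. The $j$th term changes by at least $2^{h-j}\eta_j$. The later terms together change by at most
$$\sum_{l>j}2^{h-l}\cdot2q_l\eta_l\le2^{h-j}\sum_{l>j}(\eta_{l-1}-\eta_l)<2^{h-j}\eta_j.$$
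Hence every integer in $(0,\delta_0)$ is a breakpoint. □

### 4.2 The worst cases

**Theorem 14** *The maximum of $N$ over instances with $n$ vertices is:*

1. *$\Theta(n^{\sigma(H)})$ for the subdivisions of any fixed tree $H$ with given roots and targets;*
2. *$\Theta(n^{\lfloor\log k\rfloor+1})$ for trees with a fixed number $k$ of roots;*
3. *$2^{\frac12\log^2(n/\log n)+O(\log n)}$ for all trees.*

*Proof* (1) The upper bound is Theorem 10. For the lower bound, put $h=\sigma(H)$.

By induction on Definition 2, a branch of order at least $j\ge1$ contains a subdivided complete binary tree of height $j$ in which each pair of sibling leaves consists of a root and a target. Its apex is joined to the top of the branch by a path that is otherwise disjoint from it.

If $h\ge2$, apply this to both sides of an edge whose branches have order at least $h-1$. If $h=1$, take any root–target path. In both cases $H$ has a subtree that agrees with $B_h^+$ after vertices of degree two are suppressed.

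For large $n$, set every $q_j$ equal to $q=\lfloor(n-|V(H)|)/2^h\rfloor$. Then $B_h^+$ has fewer than $2^hq$ edges, so some $n$-vertex subdivision of $H$ contains a subdivision of $B_h^+$. Give its surplus edges $w=u=0$, and give all edges outside it $w=u=\delta_0$. A path that uses an outside edge imposes no constraint for $L\le\delta_0$. By Lemma 13, $N=q^h=\Omega(n^h)$.

(2) The upper bound follows from Lemma 3 and Theorem 10. For the lower bound, use $B_h^+$ with $h=\lfloor\log k\rfloor+1$ and all $q_j=\Theta(n)$. Attach the remaining $k-2^{h-1}$ roots to its top by edges with $w=u=\delta_0$, and pad to $n$ vertices as above.

(3) Take $q_j=2^j$ and the largest $h$ with $h2^h<n$. Then $h=\log(n/\log n)+O(1)$. The tree $B_h^+$ has $h2^h$ edges and $N=2^{h(h+1)/2}$, which gives the lower bound.

Consecutive terms of $\Psi(n)$ have ratio $6n/((h+1)2^h)$, which more than halves at each step. So $\Psi(n)$ is within a constant factor of its largest term, whose index satisfies $h2^h=\Theta(n)$. By Stirling's formula, the logarithm of that term is
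$$h\log(n/h)-h^2/2+O(h)=h^2/2+O(h).$$
Theorem 10 now gives the upper bound. □

**Remark 15** With several roots, upgrades may have to be withdrawn many times. Let $q_h\ge3$, and let $e$ be the edge of level $h$ and index 2, so that $c(e)=2$. At $L=m\delta_{h-1}$, the flow of Lemma 12 on $e$ is 1 for even $m$ and $q_h$ for odd $m$. Since costs are positive, every optimal scheme arises from an optimal potential as in Lemma 4. By (1), *every* optimal scheme has $r(e)=0$ for even $m$ and $r(e)=d(e)$ for odd $m$. For fixed $k\ge2$, one edge can thus be forced to alternate between zero and full upgrade $\Omega(n^{\lfloor\log k\rfloor})$ times.

### 4.3 An example

Take $h=2$ and $q_1=q_2=2$. The roots are $s_1,s_2$, the targets are $t_1,t_2$, and $w=0$.

| Edge | $s_1x$ | $xt_1$ | $s_2y$ | $yt_2$ | $xv$ | $vy$ |
|---|---|---|---|---|---|---|
| $c$ | 6 | 3 | 3 | 6 | 1 | 2 |
| $u$ | 2 | 2 | 2 | 2 | 1 | 1 |
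| $r$ at $L=1$ | 0 | 1 | 1 | 0 | 1 | 0 |
| $r$ at $L=2$ | 0 | 2 | 2 | 0 | 1 | 1 |
| $r$ at $L=3$ | 1 | 2 | 2 | 1 | 1 | 0 |
| $r$ at $L=4$ | 2 | 2 | 2 | 2 | 0 | 0 |

The optimal costs are $7,15,25,36$, so the four slopes are $7,8,10,11$. The path from $x$ to $y$ is first fully upgraded and then restored.

## 5 Solve the problem $(\mathbf{MSPIT}^k)$ for fixed $k$

In this section, we first solve a potential problem for one value of $L$. We then locate the piece of the curve that belongs to a given budget. As in Megiddo's parametric search [9], we narrow an interval around an unknown optimum. Applying that method directly to Lemma 16 would take quadratic time up to logarithmic factors, so we recurse on the number of roots instead.

We treat $\varepsilon$ symbolically: a slope $a+j\varepsilon$ is stored as a pair and compared lexicographically. A run is then valid for all sufficiently small $\varepsilon\notin\Lambda$.

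### 5.1 A given length

The following dynamic program is of a standard kind; compare [2, 8].

**Lemma 16** *For a given feasible $L$, a generic problem whose leaves are all terminals can be solved in $O(n\log^2n)$ time. The same holds for $L$ infinitesimally to the left or right of a given number.*

*Proof* Hang the tree from a terminal. The least cost of the part below $v$ is a convex piecewise linear function of $\pi_v$, whose number of segments is linear in the size of that part. Store its segments in a balanced search tree, with subtree sums of lengths and of slope increments.

Passing an edge $e$ is an infimal convolution with $g_e$. It shifts the left end of the domain and inserts at most three segments. To add two functions, restrict them to their common domain and insert the kinks from the smaller part into the function of the larger part. There are $O(n\log n)$ insertions and deletions in total, each taking $O(\log n)$ time.

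Before passing $e$, record for each slope $\gamma$ of $g_e$ the optimal potential of its lower end when $g_e$ is replaced by $\gamma\Delta_e$. By Lemma 7, these numbers and the potential of the upper end determine $\Delta_e$. A downward pass therefore recovers $\pi$.

Positions are only added, subtracted and compared, so an infinitesimal change of $L$ can also be carried symbolically. □

### 5.2 Locate one piece

Let $\mathcal P$ be a generic problem whose leaves are all terminals and which has a root. Its *skeleton* is the smallest subtree containing the roots.

The parts hanging from a skeleton vertex $v$ have only targets as terminals. By translation, their least total cost is $G_v(\pi_v-L)$ plus a linear function of $L$, where $G_v$ is convex and piecewise linear. Put $G_v=0$ if nothing hangs from $v$. The upward pass of Lemma 16 computes all the $G_v$. They have $O(n)$ kinks in total, counting the ends of their domains. Their slopes are sums of loads and edge slopes, and hence lie in $\{0,\varepsilon,2\varepsilon,\dots\}+\Lambda$.

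By Lemma 6, $y_v(L)=\pi_v(L)-L$ is continuous and nonincreasing. For a kink $\theta$ of $G_v$, each of the *conditions* $y_v\le\theta$ and $y_v<\theta$ therefore switches from false to true at most once. A condition is *live* on $[\alpha,\beta]$ if it switches at a point of $(\alpha,\beta)$. Two calls of Lemma 16, just right of $\alpha$ and just left of $\beta$, identify all live conditions.

A *test* for an unknown number $L^*$ takes $L$ and correctly reports either $L\le L^*$ or $L\ge L^*$. To *narrow* an interval at one of its interior points means to run the test there and keep the indicated part. Evaluating a live condition by Lemma 16 is a test for its switching point.

To *pin* $v$ at $\theta$ means to prescribe $\pi_v=\theta+L$ and split the tree at $v$, so that $v$ becomes a target leaf in each part.

**Algorithm 1** $Locate(\mathcal P,[\alpha,\beta],\text{test})$

**Require:** A generic problem $\mathcal P$ whose leaves are all terminals, feasible on $[\alpha,\beta]$, and a test for some $L^*\in[\alpha,\beta]$.

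**Ensure:** A closed subinterval containing $L^*$ on which $\Phi_{\mathcal P}$ is affine.

1. If $\alpha=\beta$, or if $\mathcal P$ has no root or no target, return $[\alpha,\beta]$. Otherwise compute the functions $G_v$.
2. If there is only one root $s$, narrow by binary search over the numbers $a(s)-\theta$, where $\theta$ is a kink of $G_s$. Return the result.
3. While a live condition exists:
   - (a) Choose one uniformly at random. Let $v,\theta$ be its vertex and kink, and let $\tau$ be its unknown switching point.
   - (b) In a copy of $\mathcal P$, pin $v$ at $\theta$. Let $J\subseteq[\alpha,\beta]$ be the interval on which this copy is feasible.
   - (c) For each part $\mathcal P_i$ of the copy, set $J:=Locate(\mathcal P_i,J,\text{test for }\tau)$.
   - (d) Using the test for $L^*$, narrow $[\alpha,\beta]$ at each end of $J$ that lies in its interior.
4. Form a problem on the skeleton as follows. If $y_v$ equals a kink $\theta$ of $G_v$ throughout $(\alpha,\beta)$, pin $v$ at $\theta$. Otherwise add to $b(v)$ the slope of $G_v$ at $y_v$.
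5. For each resulting part $\mathcal P_i$, set $[\alpha,\beta]:=Locate(\mathcal P_i,[\alpha,\beta],\text{test for }L^*)$. Return $[\alpha,\beta]$.

**Lemma 17** *Algorithm 1 is correct. For a fixed number $k$ of roots, it uses $O(\log n)$ tests for $L^*$ and $O(n\log^{k+2}n)$ further time, both in expectation.*

*Proof* We use induction on $k$. If all terminals are of one kind, the value is affine by translation. If there is one root, the value is $G_s(a(s)-L)$ plus an affine function. This justifies Steps 1 and 2.

For $k\ge2$, every free skeleton vertex separates two roots. After it is pinned, each part has at most $k-1$ roots. If Step 4 pins nothing, the resulting problem has no target, and the call in Step 5 returns at once.

**Step 3.** By continuity, $y_v(\tau)=\theta$, so $\tau\in J$. Prescribed potentials on a tree extend feasibly exactly when their pairwise differences are bounded by the corresponding distances under $u$. Hence $J$ is determined by the inequalities $|\theta+L-\pi_t|\le u(P_{v,t})$ for the terminals $t$, and is found in $O(n)$ time.

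After (c), the value $\Phi'$ of the pinned copy, including the term $b(v)(\theta+L)$, is affine on $J$. Moreover $\Phi_{\mathcal P}\le\Phi'$ on $J$, with equality at $\tau$.

Suppose that $\tau$ is interior to $J$. Since $\Phi_{\mathcal P}$ is convex, equality then holds throughout $J$. Uniqueness of the optimal potential gives $y_v\equiv\theta$ on $J$, which contradicts the switch at $\tau$. So $\tau$ is an end of $J$, and after (d) it is not interior to $[\alpha,\beta]$.

With probability at least $1/2$, the chosen point lies in the middle half of the sorted list of live switching points. In that case at least a quarter of the live conditions cease to be live. The loop therefore has $O(\log n)$ rounds in expectation.

**Steps 4 and 5.** On $(\alpha,\beta)$, each $y_v$ now either equals a kink or stays in one open segment of $G_v$. The skeleton part of $\pi(L)$ is feasible for the new problem. Near that point, with the pinned coordinates fixed, the two objectives differ by an affine function of $L$. It is thus locally optimal for the new problem, and hence optimal.

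So $\Phi_{\mathcal P}$ is the sum of the values of the parts and an affine function. By continuity this also holds at $\alpha$ and $\beta$. The parts are generic and their leaves are terminals, so Step 5 is correct by induction.

**Running time.** Let $U_k$ bound the expected number of tests and $Z_k$ the expected further time, for at most $k$ roots. Put $t_0=O(n\log^2n)$. In each splitting at most $k$ parts contain roots, and the other calls return at once. Hence $U_1=O(\log n)$, $Z_1=O(t_0)$, and
$$U_k\le O(\log n)+kU_{k-1},$$
$$Z_k\le O(\log n)\big(t_0+k(Z_{k-1}+U_{k-1}t_0)\big)+kZ_{k-1}.$$
For fixed $k$, these give $U_k=O(\log n)$ and $Z_k=O(t_0\log^kn)$. □

**Theorem 18** *For every fixed $k$, the problem $(\mathbf{MSPIT}^k)$ can be solved exactly with $O(n\log^{k+2}n)$ expected arithmetic operations and comparisons.*

*Proof* The optimal length is $L^*=\max\{L\le L_{max}:C(L)\le M\}$. Put the load $\varepsilon$ on every free vertex of $T$. The potential from Lemma 16 is optimal for all sufficiently small $\varepsilon\notin\Lambda$, and hence for $\varepsilon=0$. It therefore gives $C(L)$, and comparing $C(L)$ with $M$ is a test for $L^*$.

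Run Algorithm 1 on $[0,L_{max}]$. On the returned interval $[\alpha,\beta]$, the function $\Phi_\varepsilon$ is affine for all such $\varepsilon$, so $C$ is affine there. If $C(\beta)\le M$, then $L^*=\beta$. Otherwise solve $C(L^*)=M$ by linear interpolation. One more call of Lemma 16, followed by Lemma 4, gives an optimal scheme. □

## 6 Conclusion and further research

Under weighted $l_1$ norm, the linear length of the cost curve is special to trees with $\sigma=1$, which include all trees with one root. In the worst case, each doubling of a fixed number of roots contributes another factor of $n$. Over all trees, we determined the maximum number of pieces up to a polynomial factor. For fixed $k$, a single budget can nevertheless be handled in nearly linear expected time.

Two questions remain. The first is whether $(\mathbf{MSPIT}^k)$ can be solved with a nearly linear number of arithmetic operations when $k$ is part of the input. The second is whether the cost curve stays quasi-polynomial on graphs of treewidth two with arbitrarily placed roots and targets. Lemma 8 does not apply there, since deleting an edge need not separate the graph.
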